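# Back error propagation in large Clifford algebras: exponentially wide networks can be trapped at the zero function

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks over Euclidean Clifford algebras with the activation $z/(1+|z|)$ are universal approximators, and early experiments suggested that the dimension of the algebra has little effect on training. This paper shows that the effect can be decisive.

Take an algebra with $n$ generators and a network with a fixed number $L$ of hidden layers, one unit vector input and a linear output. Train it by batch gradient descent, with a small step, from isotropic Gaussian weights. Suppose the inputs are symmetric and isotropic, and the targets are real, bounded and uncorrelated with all polynomials of degree at most $L+1$, as with the parity of $L+2$ bits. For large $n$, and every width between a constant and $2^{cn}$, training converges with probability at least $1-\exp(-2^{cn})$ to a local minimum at which the output is zero on every input. Yet width $2L+6$ represents this parity exactly.

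With one hidden layer and a fixed training set, width $2^{Cn}$ restores convergence, and so does a different initialization at constant width. Encoder-decoder problems are solved in a number of epochs independent of the algebra.

## 1 Introduction

Most theoretical work on neural networks over multi-dimensional numbers concerns what they can represent. The paper [CN] (see also [PB94]) extended back error propagation (BEP) to Clifford algebras, using the activation $z/(1+|z|)$ of [GK92], and gave a universal approximation theorem. Later approximation results can be found in [BS08, Voi23, VVV24]. The motive in [CN] was practical. A multi-dimensional signal, such as a colour, could be presented as one number and learned as a whole. Experiments on encoder-decoder problems led to the suggestion that the extra dimensions do not hinder learning.

Later results have encouraged this view. Complex weights avoid bad local minima in several settings [BL12, Nit13, Liu21]. Gradient descent on real networks of polynomial width fits non-degenerate training sets [DLL19] and learns polynomials of fixed degree [Dan17].

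This paper shows that the suggestion fails in large algebras. The only nonlinearity in a Clifford neuron is its real gain $1/(1+|z|)$. With random weights in a large algebra, the gain is nearly the same for all unit vector inputs. What little it varies adds noise to the output, and BEP removes this noise by making the gain exactly constant. The network then becomes affine on its inputs. For suitable targets the resulting state is a local minimum.

The simplest example is the colour cube $(\pm e_1\pm e_2\pm e_3)/\sqrt3$, labelled by the product of the signs. With one hidden layer, a linear output, small batch steps and a large number $n$ of generators, the results are as follows.

- Eight hidden neurons represent the labels exactly.
- From isotropic Gaussian weights, BEP converges with high probability to the zero function, at every width from a constant up to $2^{cn}$.
- From the same distribution, it converges with high probability to zero error at every width above $2^{Cn}$.

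The main result, Theorem 1, proves the failure at every fixed depth, in every signature, and for a class of radial activations. The inputs may use any set of two or more generators having the same square, so in a Euclidean algebra they may use all $n$.

The closest earlier result that I know is [HS22]. It shows that shallow real ReLU networks, started with zero thresholds, can remain affine on the data for certain distributions. Bad local minima in wide smooth real networks are constructed in [DLS22]. Other obstacles caused by high dimension appear in [SSS17, BGJ21, MBS18], where the gradients are small or uninformative. Here exact gradient descent converges to a bad local minimum, even on a fixed set of eight patterns, and the dimension responsible is that of the algebra.

## 2 Clifford algebras

Let $\mathcal A=R_{p,q}$, $n=p+q$ and $D=2^n$. The usual basis elements $e_S$ are declared orthonormal. Write $\tau(a)$ for the scalar part of $a$, and extend $e_S^*=e_S^{-1}$ linearly. Then
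$$\langle a,b\rangle=\tau(a^*b),\qquad \tau(ab)=\tau(ba).$$

A matrix $X$ over $\mathcal A$ has a Euclidean norm, given by $|X|^2=\sum|X_{ij}|^2$. It also has an operator norm $\|X\|$ for left multiplication on columns. These satisfy
$$|XY|\le\|X\|\,|Y|,\qquad |XY|\le|X|\,\|Y\|,$$
and $|X|\le\sqrt j\,\|X\|$ if $X$ has $j$ rows or $j$ columns.

The algebra is $M_m(\mathbb F)$ or $M_m(\mathbb F)\oplus M_m(\mathbb F)$, where $\mathbb F$ is the reals, the complex numbers or the quaternions [Por81]. The identification can be chosen so that $*$ is the conjugate transpose and $\tau$ is the normalized real trace. Since $\sqrt{D/8}\le m\le\sqrt D$,
$$\|X\|\le 2D^{1/4}|X|. \tag{1}$$

Fix $k\ge2$ generators $e_1,\dots,e_k$ having the same square. A *vector* will mean an element of their span. For a vector, $x^*x=xx^*=|x|^2$. So multiplication by a unit vector preserves both norms.

**Definition 1** A matrix over $\mathcal A$ is *standard Gaussian* if its real components are independent $N(0,1/D)$ variables.

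Three standard facts will be used.

**(F1)** If $\Gamma$ is standard Gaussian of size $a\times j$, with $j\le a$, then $\|\Gamma^*\Gamma/a-I\|\le C\sqrt{j/a}$ with probability at least $1-4e^{-m}$. This is [Ver18, Theorem 4.6.1] applied to each matrix block. Its proof is the same over all three $\mathbb F$.

**(F2)** If $X$ is fixed and $X^*X$ is invertible, then $\Gamma X=\Gamma'(X^*X)^{1/2}$ with $\Gamma'$ standard Gaussian.

**(F3)** An $\ell$-Lipschitz function of independent normal variables of variance at most $1/D$ differs from its mean by more than $u$ with probability at most $2\exp(-Du^2/2\ell^2)$.

## 3 Clifford back error propagation

The network has one input, $L$ hidden layers of $H$ neurons each, and one output:
$$h^0=x,\qquad z^l=W_lh^{l-1}+\theta_l,\qquad h^l_\nu=f(z^l_\nu),\qquad F(x)=z^{L+1}.$$
The output is linear, as in the approximation theorem of [CN]. Write $\Theta$ for the list of all weights and thresholds. For an input distribution $\mu$ and a target $y$, the error and one epoch of BEP are
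$$E(\Theta)=\frac12\int|F(x)-y(x)|^2d\mu(x),\qquad \Theta_{t+1}=\Theta_t-\eta\nabla E(\Theta_t).$$

**Definition 2** The *isotropic initialization* takes all $\theta_l$ and $W_l$ independent. Each $\theta_l$ is standard Gaussian. Each $W_l$ is standard Gaussian divided by the square root of its number of columns.

This is the usual scaling by fan-in, with all directions in the algebra treated alike.

### 3.1 Choice of activation function

**Definition 3** An activation $f(z)=g(|z|)z$ is *admissible* if $g$ is smooth and positive on $[0,\infty)$, $g'<0$ on $(0,\infty)$, and $g(u)$, $(1+u)g'(u)$ and $(1+u)g''(u)$ are bounded. The number $g(|z|)$ is the *gain*.

Examples are $z/(1+|z|)$, the function $\tanh(|z|)z/|z|$ of [Hir92], and $z/\sqrt{1+|z|^2}$. The derivative of an admissible $f$ is bounded and Lipschitz, with constants independent of the dimension. Put $\rho(u)=g(\sqrt u)$.

Let $J$ be the derivative of $F(x)$ with respect to $\Theta$. The components of $J^Tv$ belonging to $W_l$ and $\theta_l$ are $\delta^l(h^{l-1})^*$ and $\delta^l$. Here $\delta^{L+1}=v$ and
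$$v^l=W_{l+1}^*\delta^{l+1},\qquad \delta^l_\nu=g(|z^l_\nu|)\,v^l_\nu+g'(|z^l_\nu|)\frac{\langle z^l_\nu,v^l_\nu\rangle}{|z^l_\nu|}\,z^l_\nu. \tag{2}$$

### 3.2 Training problems

**Definition 4** A *problem of order $d$* is a pair $(\mu,y)$ with the following properties.

- $\mu$ is a probability measure on the unit vectors, invariant under $x\mapsto-x$, with $\int x_ax_b\,d\mu=\delta_{ab}/k$.
- $y$ takes values in $[-1,1]$ and is orthogonal in $L^2(\mu)$ to all real polynomials in $x_1,\dots,x_k$ of degree less than $d$.

The parity of $d$ chosen bits on the cube $\{\pm k^{-1/2}\}^k$ is such a problem. So is a suitably scaled spherical harmonic of degree $d$. The error of the zero function is denoted
$$E_0=\frac12\int y^2d\mu .$$

## 4 Relation to real valued networks

Two Clifford neurons can imitate one real ridge unit. It follows that the failure proved below is not a failure of representation.

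**Proposition 1** *Let $f(z)=z/(1+|z|)$ and let $u$ be a unit vector. Suppose that $\langle u,x\rangle$ takes $s$ values on a set of unit vectors, and that $y$ is a real function of $\langle u,x\rangle$. Then for every $L\ge1$ and $H\ge2s$, some network computes $y$ exactly on that set.*

**Proof:** Since $|x+2u|=|2x+u|=\sqrt{5+4\langle u,x\rangle}$, for $\lambda>0$ we have
$$2f(\lambda(x+2u))-f(\lambda(2x+u))=\frac{3\lambda u}{1+\lambda|x+2u|}. \tag{3}$$
An output weight removes the invertible factor $3\lambda u$.

For distinct positive $a_1,\dots,a_s$, the functions $\lambda\mapsto1/(1+\lambda a_i)$ have distinct poles and are linearly independent. So $s$ suitable values of $\lambda$ interpolate any $y$. Further layers can be inserted with identity weights, because the $L$-fold iterate of $f$ is $f(Lz)/L$. ∎

In particular the parity of $d$ bits needs at most $2d+2$ neurons per layer.

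## 5 The averaged network

In sections 5 to 7, $C$ and $c$ are positive constants depending only on $L$ and $g$. It is assumed that
$$n\ge n_0,\qquad H_0\le H\le2^{c_0n},\qquad 0<\eta\le c_0/H. \tag{4}$$
The symbol $\Pi$ denotes a factor between $1$ and $(nH)^C$, which may change from line to line. The constants $c_0$ and $n_0$ are chosen last, so that every $\Pi$ which occurs is at most $D^{0.01}$.

The network will be compared with one in which a whole layer shares a single gain. Define matrices with two columns by
$$\zeta^1=(W_1,\theta_1),\qquad g_l=g(|\zeta^l|/\sqrt H),\qquad \zeta^{l+1}=g_lW_{l+1}\zeta^l+(0,\theta_{l+1}).$$
These represent the affine functions $\bar z^l(x)=\zeta^l\binom x1$. Put
$$R=(R^0,R^1)=\zeta^{L+1},\qquad \bar E=\tfrac12|R|^2 .$$
The gradient of $\bar E$ is computed as in section 3.1, starting from $\bar\delta^{L+1}=R$, with
$$\bar v^l=W_{l+1}^*\bar\delta^{l+1},\qquad \bar\delta^l=g_l\bar v^l+g'(|\zeta^l|/\sqrt H)\,\frac{\langle\zeta^l,\bar v^l\rangle/H}{|\zeta^l|/\sqrt H}\,\zeta^l. \tag{5}$$
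Let $\bar\Theta_t$ be gradient descent on $\bar E$ with step $\eta$, started at $\bar\Theta_0=\Theta_0$.

### 5.1 Stability of one step

For a large constant $C_0$, let $\mathcal W$ be the convex set given by
$$\|W_l\|\le C_0\quad(l\ge2),\qquad \|W_1\|,\ \|\theta_l\|\le C_0\sqrt H .$$

**Lemma 1** *Let $\Phi$ be either $F$ or $R$, and let $T(\Theta)=\Theta-\eta\nabla\frac12\int|\Phi|^2d\mu$. For $\Theta,\Theta'\in\mathcal W$,*
$$|T\Theta-T\Theta'|\le\bigl(1+C\eta H(\|\Phi\|+\|\Phi'\|)\bigr)|\Theta-\Theta'|.$$
*Here $\Phi'$ is the value at $\Theta'$, and $\|F\|$ means $\sup_x\|F(x)\|$ over unit vectors.*

**Proof:** Take $\Phi=F$. Put $d=\Theta-\Theta'$, and let $\Delta$ denote the difference between values at the two points. Induction over the layers gives
$$\|z^l\|,\ \|h^l\|\le C\sqrt H,\qquad |\Delta z^l|,\ |\Delta h^l|\le C\sqrt H|d|.$$
In particular $J$ has norm at most $C\sqrt H$.

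In (2), $\delta^l$ is a bounded real diagonal matrix times $v^l$, plus a real diagonal matrix of norm at most $C|v^l|$ times $z^l$. Together with the bound on the derivative of $f$, this gives
$$|\delta^l|\le C|v|,\qquad \|\delta^l\|\le C\sqrt H\|v\|.$$
For fixed $v$,
$$|\Delta\delta^l|\le C\bigl(|\Delta z^l||v|+|d|\,\|\delta^{l+1}\|+|\Delta\delta^{l+1}|\bigr).$$
So $|\Delta\delta^l|\le C\sqrt H\|v\||d|$, and therefore
$$|J^Tv-J'^Tv|\le CH\|v\||d|.$$
The same estimates hold for $\Phi=R$, using (5).

Put $\omega=CH(\|\Phi\|+\|\Phi'\|)$, and let $G$ be the difference of the two gradients. Integrating the last estimate along the segment from $\Theta'$ to $\Theta$ gives
$$\langle\Phi,Jd\rangle=\langle\Phi,\Delta\Phi\rangle+O(\omega|d|^2),\qquad \langle\Phi',J'd\rangle=\langle\Phi',\Delta\Phi\rangle+O(\omega|d|^2).$$
Thus, with $|\Delta\Phi|$ measured in $L^2(\mu)$,
$$\langle G,d\rangle\ge|\Delta\Phi|^2-\omega|d|^2,\qquad |G|\le C\sqrt H|\Delta\Phi|+\omega|d|. \tag{6}$$
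Since $\eta H$ is small, expanding the square gives $|d-\eta G|^2\le(1+2\eta\omega)^2|d|^2$. ∎

### 5.2 The initial weights

Define
$$P_{l,0}=W_l\cdots W_1,\qquad P_{l,j}=W_l\cdots W_{j+1}\theta_j\quad(1\le j\le l),$$
$$Q_l=W_{L+1}\cdots W_{l+1},\qquad M_j=P_{L+1,j}.$$
Empty products are identities. Let $P_l$ be the matrix with columns $P_{l,j}$, and let $B^l$ be the second column of $\zeta^l$.

Let $\mathcal G$ be the set of $\Theta\in\frac12\mathcal W$ satisfying, for $1\le l\le L$ and all $i,j,\nu$,
$$\|M_j\|\le C,\qquad \|(P_{l,j})_\nu\|\le C,\qquad \|(Q_l)_\nu\|\le C/\sqrt H, \tag{7}$$
$$\|P_l^*P_l/H-I\|\le C/\sqrt H,\qquad \|Q_lQ_l^*-1\|\le C/\sqrt H, \tag{8}$$
$$|\langle M_i,M_j\rangle-\delta_{ij}|\le C/\sqrt H,\qquad \sum_\nu|(Q_l)_\nu B^l_\nu|^2\ge\tfrac12. \tag{9}$$

**Lemma 2** *The isotropic initialization lies in $\mathcal G$ with probability at least $1-\Pi e^{-c\sqrt D}$.*

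**Proof:** Membership of $\frac12\mathcal W$ follows from (F1). Conditionally on $P_{l-1}$ and on $Q_l$ respectively, (F2) gives
$$P_l=\Gamma\,\mathrm{diag}\bigl((P_{l-1}^*P_{l-1}/H)^{1/2},1\bigr),\qquad Q_{l-1}=(Q_lQ_l^*)^{1/2}\,\Gamma'/\sqrt H,$$
with $\Gamma,\Gamma'$ standard Gaussian. Induction and (F1) now give (7) and (8).

The same formula for $P_{L+1}$ shows that the $M_j$ are within $C/\sqrt H$ of independent standard Gaussian elements. Their inner products satisfy (9) except with probability $Ce^{-cD/H}$.

Finally, condition on everything except $\theta_l$. The array $((Q_l)_\nu B^l_\nu)_\nu$ is then Gaussian. Its covariance has trace $|Q_l|^2\ge1-C/\sqrt H$ and norm at most $C/D$. Applying (F3) to its Euclidean norm gives the last inequality. ∎

### 5.3 Training the averaged network

The next proof follows the analysis of wide linear networks in [DH19], with all estimates made in operator norm. The information (10) about the limit is what will make it a trap.

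**Lemma 3** *If $\Theta_0\in\mathcal G$, then $\bar\Theta_t$ stays in $\frac34\mathcal W$ and satisfies (8) with a larger constant. Moreover*
$$\|R_t\|\le C(1-c\eta H)^t,$$
*and $\bar\Theta_t$ converges to a point $\Theta_\infty$. At this point $\|M_j\|\le C$ and*
$$\Bigl|\sum_{j=1}^L\lambda_jM_j\Bigr|\ge c|\lambda|\quad(\lambda\in\mathbb R^L),\qquad \sum_\nu|(Q_l)_\nu B^l_\nu|^2\ge\tfrac14. \tag{10}$$
*The maps $\Theta_0\mapsto\bar\Theta_t$ are $C$-Lipschitz on $\mathcal G$.*

**Proof:** Suppose that, up to the present step, each $W_l$ and $\theta_l$ is within $H^{-1/4}$ of its initial value in operator norm, and that $\|M_j\|\le H^{1/4}$. Then (8) holds with $CH^{-1/4}$ on the right.

The first column of $\zeta^l$ is a multiple of $P_{l,0}$. The second is a combination of the $P_{l,j}$ with $j\ge1$. All coefficients are products of gains. So, by induction on $l$, the numbers $|\zeta^l|/\sqrt H$ and $g_l$ lie in $[c,C]$. With $\gamma_l=g_l\cdots g_L$ and $\gamma_{L+1}=1$,
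$$R^0=\gamma_1M_0,\qquad R^1=\sum_{j=1}^{L+1}\gamma_jM_j. \tag{11}$$

Downward induction in (5) gives
$$\bar\delta^l=\gamma_lQ_l^*R+O(H^{-1/4}\|R\|).$$
Indeed, the entries of $Q_l\zeta^l$ are bounded combinations of the $M_j$. The formula for $l+1$ therefore gives $\langle\zeta^l,\bar v^l\rangle=O(H^{1/4}\|R\|)$. The last term of (5) then has operator norm $O(H^{-1/4}\|R\|)$.

In one step $W_1$ and the thresholds change by $O(\eta\|R\|)$. For $l\ge2$,
$$\Delta W_l=-\eta g_{l-1}\bar\delta^l(\zeta^{l-1})^*=O(\eta\sqrt H\|R\|).$$
Consequently the gains change by $O(\eta\sqrt H\|R\|)$, and
$$\Delta M_j=\sum_{l>\max(j,1)}Q_l\,\Delta W_l\,P_{l-1,j}+O\bigl(\eta\|R\|+\eta^2H^{3/2}\|R\|^2\bigr).$$
Substituting the formula for $\bar\delta^l$ and using (8) gives
$$\Delta M_j=-\eta H\bigl(\kappa_jR^{\min(j,1)}+O(H^{-1/4}\|R\|)\bigr). \tag{12}$$
Here the $\kappa_j$ are real, $\kappa_j\in[c,C]$ for $j\le L$, and $\kappa_{L+1}=0$. By (11), for $i=0,1$,
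$$\Delta R^i=-\eta H\bigl(\kappa'_iR^i+O(H^{-1/4}\|R\|)\bigr),\qquad \kappa_i'\in[c,C]. \tag{13}$$

For large $H_0$ and small $c_0$, the quantity $\max_i\|R^i\|$ therefore contracts by a factor $1-c\eta H$. Hence
$$\eta H\sum_t\|R_t\|\le C. \tag{14}$$
The total movement of each weight matrix, threshold and gain is thus at most $C/\sqrt H$, and $\|M_j\|\le C$. This improves the induction hypothesis, which therefore holds for all $t$. Convergence follows. The Lipschitz bound follows from Lemma 1 and (14).

Let $d_t$ be the distance of $R^1_t$ from the real line spanned by $R^1_0$. By (13),
$$d_{t+1}\le(1-c\eta H)d_t+C\eta H^{3/4}\|R_t\|,$$
so $\eta H\sum d_t\le CH^{-1/4}$. Summing (12) gives, for $1\le j\le L$ and some real $a_j$,
$$M_j(\Theta_\infty)=M_j(\Theta_0)-a_jR_0^1+O(H^{-1/4}).$$
Put $a=\sum\lambda_ja_j$. By (11), the sum in the first part of (10) is within $CH^{-1/4}|\lambda|$ of
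$$\sum_{j=1}^L(\lambda_j-a\gamma_j)M_j-aM_{L+1},$$
evaluated at $\Theta_0$. By (9) this has norm at least $c|\lambda|$, whatever the value of $a$.

Finally, $Q_l$ moves by at most $C/\sqrt H$ and $B^l$ by at most $C$, in both norms. By (7), the array $((Q_l)_\nu B^l_\nu)_\nu$ moves by at most $C/\sqrt H$ in Euclidean norm. The second part of (10) now follows from (9). ∎

## 6 Concentration along the trajectory

The following operations, and their compositions, will be called *symmetries*:

1. changing the sign of $W_1$;
2. changing the signs of $W_{L+1}$ and $\theta_{L+1}$;
3. applying the automorphism $e_a\mapsto-e_a$ to every weight and threshold;
4. permuting the neurons of a hidden layer.

They are orthogonal maps that preserve $\bar E$, $\mathcal G$ and the initial distribution. So they commute with the averaged descent. Put
$$\epsilon=D^{-0.45},\qquad r=D^{-1/3}.$$

**Lemma 4** *Let $\phi$ be a real $\Pi$-Lipschitz function on $\mathcal W$, and let $\sigma$ be a symmetry. With probability at least $1-\exp(-D^{0.05})$, we have $\Theta_0\in\mathcal G$ and*
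$$|\phi(\bar\Theta_t)-\phi(\sigma\bar\Theta_t)|\le\epsilon\quad\text{for all }t.$$

**Proof:** For fixed $t$, the function $\Theta_0\mapsto\phi(\bar\Theta_t)$ is $\Pi$-Lipschitz on $\mathcal G$. Extend it to the whole space with the same constant. Since $\Theta_0$ and $\sigma\Theta_0$ have the same law, (F3) puts both values within $\epsilon/4$ of the same number, except with probability $4\exp(-cD^{0.08})$.

The step at time $t$ has length at most $C\eta\sqrt H(1-c\eta H)^t$. These deterministic bounds have sum at most $C$. So there is a fixed set of at most $\Pi/\epsilon$ times that controls all the others to the required accuracy. A union bound over these times and Lemma 2 finish the proof. ∎

A *path* $\pi$ begins at the input or at a threshold, and passes through one neuron in each succeeding layer until it stops. There are at most $\Pi$ paths. Let $T_\pi$ be the ordered product of its weights, including the threshold if it begins at one. Put $T_\pi(x)=T_\pi x$ for an input path and $T_\pi(x)=T_\pi$ for a threshold path. For a neuron $\nu$ in hidden layer $l$, put
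$$Y_\nu=\gamma_l(Q_l)_\nu B^l_\nu,\qquad \bar v^l(x)=\bar v^l\tbinom x1 .$$
All these quantities are bounded by $\Pi$ and are $\Pi$-Lipschitz on $\mathcal W$, by the estimates in the proof of Lemma 1.

Apply Lemma 4 to at most $\Pi$ functions. With probability at least $1-\exp(-D^{0.04})$, the following statements hold at every $\bar\Theta_t$ and at $\Theta_\infty$.

**(S1)** $|\langle T_\pi e_a,T_{\pi'}\rangle|\le\epsilon$ when $\pi$ is an input path and $\pi'$ is a threshold path. This uses symmetry 1.

**(S2)** $|\tau(T_\pi)|\le\epsilon$ and $|\tau(T_\pi e_a)|\le\epsilon$ when $\pi$ ends at the output. This uses symmetry 2.

**(S3)** For all unit vectors $x$ and all hidden neurons,
$$|\bar z^l_\nu(x)|^2=|\zeta^l|^2/H+O(\Pi\epsilon),\qquad \langle\bar z^l_\nu(x),\bar v^l_\nu(x)\rangle=\langle\zeta^l,\bar v^l\rangle/H+O(\Pi\epsilon).$$
The left sides are affine in $x$. Their linear parts change sign under symmetry 1, and their constant parts are permuted by symmetry 4. Likewise, the entries in each column of $\zeta^l$ have squared norms within $\epsilon$ of each other.

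**(S4)** Permuting neurons within layers changes each $\langle Y_\nu,Y_{\nu'}\rangle$ by at most $\epsilon$. Also $|\langle Y_\nu e_a^*,Y_{\nu'}e_b^*\rangle|\le\epsilon$ for $a\ne b$, by symmetry 3.

This event does not depend on $\mu$ or $y$. The rest of the argument is deterministic.

## 7 The trapping result

**Theorem 1** *Fix $L\ge1$ and an admissible activation. There are constants $c_0>0$, $H_0$ and $n_0$ with the following property. Suppose that*
$$p+q=n\ge n_0,\qquad H_0\le H\le2^{c_0n},\qquad 0<\eta\le c_0/H.$$
*Then, with probability at least $1-\exp(-2^{c_0n})$ over the isotropic initialization, both of the following hold.*

*(a) For every problem of order $3$, we have $E(\Theta_t)\ge E_0-2^{-c_0n}$ for all $t\le2^{c_0n}/\eta$.*

*(b) For every problem of order $L+2$, this inequality holds for all $t$. Moreover $\Theta_t$ converges to a local minimum of $E$ at which $F(x)=0$ for every unit vector $x$.*

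**Proof:** Work on the event of section 6. Write
$$E=E_0+\Omega-\mathcal C,\qquad \Omega=\frac12\int|F|^2d\mu,\qquad \mathcal C=\int\tau(F)\,y\,d\mu .$$
Let $\mathcal U$ be the set of points within Euclidean distance $r$ of the averaged trajectory, including its limit. By (1), $\mathcal U\subset\mathcal W$.

*Step 1. The two networks agree on the averaged trajectory.*

By the first part of (S3) and forward induction, at each $\bar\Theta_t$,
$$z^l(x)=\bar z^l(x)+O(\Pi\epsilon).$$
Now compare (2), started from $v=F(x)$, with (5). The second part of (S3) and backward induction give
$$\delta^l(x)=\bar\delta^l\tbinom x1+O(\Pi\epsilon).$$
The matrix $\binom x1\binom x1^*$ has mean $I$. Integrating the gradients over $x$ therefore gives
$$|\nabla\Omega(\bar\Theta_t)-\nabla\bar E(\bar\Theta_t)|\le\Pi\epsilon. \tag{15}$$
It also follows that all hidden $|z^l_\nu(x)|$ lie in $[c,C]$ throughout $\mathcal U$.

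*Step 2. The target exerts almost no force in $\mathcal U$.*

Expanding the network gives
$$F(x)=\sum_\pi c_\pi T_\pi(x). \tag{16}$$
The sum is over paths ending at the output, and $c_\pi$ is the product of the gains on $\pi$. Each $z^l_\nu$ has a similar expansion.

The gains are thus functions of the inner products $\langle T_\pi(x),T_{\pi'}(x)\rangle$. For two paths of the same kind these do not depend on $x$; call their array $K$. For paths of different kinds they are linear in $x$; call their array $\chi(x)$. By (S1) and (S2), throughout $\mathcal U$,
$$|\chi(x)|\le\Pi r,\qquad |\tau(T_\pi(x))|\le\Pi r \tag{17}$$
for all paths in (16).

The function $c_\pi(K,\chi)$ is obtained by composing $\rho$ with polynomials, to depth $L$. When $\chi$ moves by at most $\Pi r$, the arguments of $\rho$ stay in a fixed compact subset of $(0,\infty)$. So the derivatives of $c_\pi$ up to order three are bounded by $\Pi$ there.

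Since $y$ is orthogonal to polynomials of degree at most two,
$$\mathcal C=\sum_\pi\int\bigl[c_\pi(K,\chi(x))-c_\pi(K,0)-\partial_\chi c_\pi(K,0)\chi(x)\bigr]\,\tau(T_\pi(x))\,y\,d\mu .$$
The bracket is $O(\Pi r^2)$, and its gradient in $\Theta$ is $O(\Pi r)$. Hence, in $\mathcal U$,
$$|\mathcal C|\le\Pi r^3,\qquad|\nabla\mathcal C|\le\Pi r^2\le\epsilon. \tag{18}$$

*Step 3. BEP follows the averaged trajectory.*

Put $d_t=|\Theta_t-\bar\Theta_t|$. While $d_t\le r$, Step 1 and (1) give
$$\|F\|\le C\|R_t\|+\Pi D^{-1/12}$$
at both $\Theta_t$ and $\bar\Theta_t$. Lemma 1, (15) and (18) then give
$$d_{t+1}\le\bigl(1+C\eta H\|R_t\|+\eta\Pi D^{-1/12}\bigr)d_t+\eta\Pi\epsilon .$$
Let $t_0=\lfloor D^{0.02}/\eta\rfloor$. By (14), the product of the bracketed factors up to time $t_0$ is at most $C$. Induction gives
$$d_t\le\Pi\epsilon D^{0.02}\le D^{-0.4}\qquad(t\le t_0).$$
Since $E\ge E_0-|\mathcal C|$, part (a) follows from (18). By the geometric convergence in Lemma 3, we also have
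$$|\Theta_{t_0}-\Theta_\infty|\le2D^{-0.4}. \tag{19}$$

From now on the problem has order $L+2$, and $\Theta$ ranges over the ball $\mathcal B$ of radius $r$ about $\Theta_\infty$.

*Step 4. Equations for the trap.*

Define a second affine network, in which each neuron has its own constant gain:
$$\hat\zeta^1=(W_1,\theta_1),\qquad \hat h^l_\nu=g(|\hat\zeta^l_\nu|)\hat\zeta^l_\nu,\qquad \hat\zeta^{l+1}=W_{l+1}\hat h^l+(0,\theta_{l+1}).$$
Write the row belonging to a hidden neuron $\nu$ as $(V_\nu,U_\nu)$. Define $b_\nu\in\mathbb R^k$ by
$$\langle b_\nu,x\rangle=2\langle V_\nu x,U_\nu\rangle,$$
and put $\Psi(\Theta)=(b,\hat\zeta^{L+1})$. By (S3), $\hat\zeta^l=\zeta^l+O(\Pi\epsilon)$ at $\Theta_\infty$. Since $R=0$ there,
$$|\Psi(\Theta)|\le\Pi(\epsilon+|\Theta-\Theta_\infty|). \tag{20}$$

For $\xi=(\xi_\nu)$ with $\xi_\nu\in\mathbb R^k$ and $|\xi|\le\Pi r$, let $F(x;\Theta,\xi)$ be the network in which neuron $\nu$ uses the gain
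$$\rho\bigl(|z_\nu|^2+\langle\xi_\nu-b_\nu,x\rangle\bigr).$$
At $\xi=b$ this is the true network. At $\xi=0$, induction gives $z_\nu(x)=V_\nu x+U_\nu$, and so
$$F(x;\Theta,0)=\hat\zeta^{L+1}\tbinom x1 .$$
In particular, $\Psi=0$ implies that $F$ vanishes on all unit vectors.

The expansion (16) remains valid. It shows that the derivatives of $F(x;\Theta,\xi)$ of order at most two in $\xi$ and at most one in $\Theta$ are bounded by $\Pi$. Define a linear map into $L^2(\mu;\mathcal A)$ by
$$\Lambda(\xi,V,U)=\partial_\xi F(x;\Theta,0)\,\xi+Vx+U .$$
Regarding $F$ as an element of this space, with derivative $J$, Taylor's theorem gives
$$F=\Lambda\Psi+O(\Pi|\Psi|^2),\qquad J=\Lambda\,\partial_\Theta\Psi+O(\Pi|\Psi|). \tag{21}$$

*Step 5. The force from the target vanishes on the trap.*

Let a dot denote the derivative at $\xi=0$ in a direction $\xi$. The gain $g_\nu$ satisfies
$$\dot g_\nu=\rho'(|\hat\zeta_\nu|^2)\Bigl(\langle\xi_\nu,x\rangle+2\sum_{\pi\text{ ending at }\nu}\dot c_\pi\,\langle z_\nu(x),T_\pi(x)\rangle\Bigr). \tag{22}$$
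Here $\dot c_\pi$ is a combination, with coefficients independent of $x$, of the $\dot g$ in earlier layers. Each inner product in the sum is affine in $x$ on the unit sphere.

By induction, $\dot g_\nu$ is a polynomial of degree at most $l$ when $\nu$ is in layer $l$. So $\dot F$ has degree at most $L+1$.

The function $\mathcal C(\Theta,\xi)=\int\tau(F(x;\Theta,\xi))\,y\,d\mu$ and its first derivative in $\xi$ therefore vanish at $\xi=0$, for every $\Theta\in\mathcal B$. By (16) and (17),
$$|\partial_\xi^2\mathcal C|\le\Pi r,\qquad |\partial_\Theta\partial^2_\xi\mathcal C|\le\Pi .$$
Substituting $\xi=b(\Theta)$ and using $|b|\le\Pi r$ gives
$$|\mathcal C|\le\Pi r|\Psi|^2,\qquad|\nabla\mathcal C|\le\Pi r|\Psi|. \tag{23}$$

*Step 6. The derivative $\partial_\Theta\Psi$ has a right inverse of norm at most $\Pi$.*

By (8) and the last statement of (S3), $|V_\nu|\ge c$. Add $V_\nu u$ to the threshold of neuron $\nu$, where $u$ is a vector. Since
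$$\langle V_\nu x,V_\nu u\rangle=|V_\nu|^2\langle x,u\rangle,$$
this adds $2|V_\nu|^2u$ to $b_\nu$. It changes no other $b_{\nu'}$ in the same or an earlier layer.

By (8) and (1), $(\hat h^L)^*\hat h^L\ge cH$. For a row $w\in\mathcal A^2$, add $w((\hat h^L)^*\hat h^L)^{-1}(\hat h^L)^*$ to $W_{L+1}$. This adds $w$ to $\hat\zeta^{L+1}$ and leaves $b$ unchanged.

These variations give a block triangular system with $L+1$ blocks. Its entries, and the inverses of its diagonal blocks, are bounded by $\Pi$. This proves the claim.

*Step 7. The map $\Lambda$ is bounded below by $1/\Pi$.*

Evaluate the $Y_\nu$ at $\Theta_\infty$. We first show that, for real $\lambda_\nu$,
$$\Bigl|\sum_\nu\lambda_\nu Y_\nu\Bigr|^2\ge\frac cH\sum_\nu\lambda_\nu^2. \tag{24}$$
By (S4), the Gram matrix of the $Y_\nu$ is within $\Pi\epsilon$ of its average over permutations within layers. It is enough to treat this average. Put
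$$S_l=\sum_{\nu\text{ in layer }l}Y_\nu=\sum_{j=1}^l\gamma_jM_j .$$
On arrays supported in layer $l$ and having sum zero, the averaged matrix acts as the scalar
$$\frac{\sum_{\nu\text{ in layer }l}|Y_\nu|^2-|S_l|^2/H}{H-1}.$$
This is at least $c/H$, by the second part of (10) and the bound $|S_l|\le C$.

The orthogonal complement of these spaces consists of arrays with a constant value $\lambda_l$ on each layer. There the quadratic form is $|\sum\lambda_lS_l|^2$. By the first part of (10) this is at least $c\sum_l\lambda_l^2=(c/H)\sum_\nu\lambda_\nu^2$. This proves (24).

By (17), the inner products in the sum in (22) are independent of $x$ up to $O(\Pi r)$. Hence
$$\dot g_\nu/g_\nu=\langle\xi'_\nu,x\rangle+O(\Pi r|\xi|).$$
The linear map $\xi\mapsto\xi'$ is triangular by layers. Its diagonal entries are values of $\rho'/\rho$, which are bounded away from zero. So both it and its inverse have norm at most $\Pi$.

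In (16), the threshold paths through $\nu$ contribute $Y_\nu+O(\Pi r)$. The input paths contribute a function linear in $x$, which becomes even when multiplied by $\langle\xi'_\nu,x\rangle$. The odd part of $\Lambda(\xi,V,U)$ is therefore
$$\sum_ax_a(V+u_a)e_a+O(\Pi r|\xi|),\qquad u_a=\sum_\nu\xi'_{\nu a}Y_\nu e_a^* .$$
By (S4), $|\langle u_a,u_b\rangle|\le\Pi\epsilon|\xi'|^2$ for $a\ne b$. Using $k\ge2$ and (24), the main term has squared $L^2(\mu)$ norm
$$\frac1k\sum_a|V+u_a|^2\ \ge\ \frac1k\Bigl(\sum_a|u_a|^2-\frac1k\Bigl|\sum_au_a\Bigr|^2\Bigr)\ \ge\ \frac{c}{kH}|\xi'|^2 .$$
Odd and even functions are orthogonal in $L^2(\mu)$. It follows that $|\xi|\le\Pi|\Lambda(\xi,V,U)|$. The function $Vx+U$ has squared norm $|V|^2+|U|^2$, so the triangle inequality gives the same bound for $V$ and $U$.

*Step 8. Convergence.*

By (21),
$$\nabla\Omega=(\partial_\Theta\Psi)^T\Lambda^T\Lambda\Psi+O(\Pi|\Psi|^2).$$
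Steps 6 and 7, together with (20), (21) and (23), give throughout $\mathcal B$
$$|\Psi|^2/\Pi\le\Omega\le\Pi|\Psi|^2,\qquad |\nabla\Omega|\ge\sqrt\Omega/\Pi,$$
$$|\mathcal C|\le\Omega/2,\qquad|\nabla\mathcal C|\le|\nabla\Omega|/4 .$$
In particular $E\ge E_0$ on $\mathcal B$.

The rest is the argument of Polyak [Pol63]. By (6), $\nabla\Omega$ is $CH$-Lipschitz on $\mathcal B$. So a step of BEP within $\mathcal B$ satisfies
$$\Omega_{t+1}\le\Omega_t-\tfrac12\eta|\nabla\Omega(\Theta_t)|^2\le(1-\eta/\Pi)\,\Omega_t,$$
$$|\Theta_{t+1}-\Theta_t|\le2\eta|\nabla\Omega(\Theta_t)|\le\Pi\bigl(\sqrt{\Omega_t}-\sqrt{\Omega_{t+1}}\bigr).$$
By (19) and (20), the total length of these steps after time $t_0$ is at most $\Pi D^{-0.4}$. Each next step also has length at most $\Pi\sqrt{\Omega_t}\le\Pi D^{-0.4}$. Both bounds are much smaller than $r$.

By induction the iterates never leave the inner half of $\mathcal B$, and they converge to a point where $\Omega=0$. There $\Psi=0$, so $F$ vanishes on all unit vectors and $E=E_0$. Since $E\ge E_0$ on $\mathcal B$, this point is a local minimum. ∎

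## 8 Results on encoder-decoder problems and wide networks

This section gives three situations in which BEP succeeds. Throughout, $L=1$ and $f(z)=z/(1+|z|)$. There are $s$ equally weighted patterns, and the network may have several inputs and several linear outputs. Constants may now depend on the training set, but not on the algebra.

Let $W=(W_1,\theta_1)$. Let $h$ be the $H\times s$ matrix of hidden outputs, and let $Z$ be the matrix of output errors, with one column per pattern. The next lemma is the kernel argument of [DLL19], carried out in operator norm.

**Lemma 5** *Suppose that initially $\|W\|\le C\sqrt H$, $\|W_2\|\le C$, $\|Z\|\le C$ and $h^*h\ge\lambda H$, where $0<\lambda\le1$. There are constants $C',c>0$ such that, if $H\ge C'\lambda^{-2}$ and $0<\eta\le c/H$, then*
$$E(\Theta_t)\le C'(1-c\lambda\eta H)^t.$$

**Proof:** Suppose that the first three bounds still hold with $2C$, and that $h^*h\ge\lambda H/4$. One step changes $W_2$ by $-(\eta/s)Zh^*$. The estimates in the proof of Lemma 1 give
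$$|\Delta W|=O(\eta\|Z\|),\qquad \|\Delta W\|=O(\eta\sqrt H\|Z\|).$$
So each gain changes by $O(\eta\|Z\|)$, and $\|\Delta h\|=O(\eta\sqrt H\|Z\|)$. Hence
$$Z_{t+1}=Z_t\bigl(I-(\eta/s)h^*h\bigr)+O(\eta\sqrt H\|Z_t\|).$$
For large $C'$ this contracts $\|Z\|$ by a factor $1-\lambda\eta H/(8s)$. The total movements of $W$, $W_2$ and $h$ in operator norm are then $O(1/(\lambda\sqrt H))$. This is small enough to preserve the supposition. ∎

**Theorem 2** *Fix the training set. There are constants $c,C,H_0,n_0$ such that the following hold for $n\ge n_0$ and $0<\eta\le c/H$.*

*(a) Consider the encoder-decoder problem whose inputs and targets are the columns of the $s\times s$ identity matrix. Use the isotropic initialization, with $H_0\le H\le2^{cn}$. Then $E(\Theta_t)\le C(1-c\eta H)^t$ with probability at least $1-\exp(-2^{cn})$.*

*(b) Consider $s$ distinct unit vectors with labels in $[-1,1]$. Use the isotropic initialization, with $H\ge2^{Cn}$. Then $E(\Theta_t)\to0$ with probability at least $1-C2^{-n}$.*

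*(c) For the data in (b), initialize the hidden weights instead as independent real $N(0,1)$ scalars, and the hidden thresholds as independent $N(0,I_k)$ vectors. Then for every $H\ge H_0$, $E(\Theta_t)\le C(1-c\eta H)^t$ with probability at least $0.99$.*

**Proof:** The upper bounds required by Lemma 5 follow from (F1) and (F2), together with the law of large numbers in case (c). It remains to bound $h^*h$ below.

(a) The hidden layer receives $WX$, where $X$ is the identity matrix with a row of ones appended. By (F1), $(WX)^*WX\ge cH$. By (F3), for any fixed small $\beta$, all gains are within $\beta$ of $g_*=g(\sqrt{1+1/s})$ with the stated probability. Then $\|h-g_*WX\|\le C\beta\sqrt H$. So $\lambda$ may be taken constant.

(b) Let $z_i=wx_i+\theta$ be the inputs of one hidden neuron, and put $K_{ij}=\mathbb E\,f(z_i)^*f(z_j)$. We can write
$$\tfrac12(1+x_i^*x_j)=a_{ij}O_{ij},\qquad a_{ij}=\sqrt{(1+\langle x_i,x_j\rangle)/2},\qquad O_{ij}^*O_{ij}=1 .$$
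Then $z_j$ is $a_{ij}z_iO_{ij}$ plus an independent isotropic Gaussian element.

Expand $f=\sum f_d$ by Hermite degree for the law of $z_i$. Each $f_d$ commutes with all orthogonal maps, so it is a radial multiple of $z$. Mehler's formula gives
$$K_{ij}=\sum_d\phi_d\,a_{ij}^d\,O_{ij},\qquad \phi_d=\mathbb E|f_d(z_i)|^2 .$$
Each summand is a positive semidefinite matrix. Since $a_{ij}<1$ for $i\ne j$, the summand is at least $\phi_d/2$ for all sufficiently large $d$, depending only on the data.

The analytic function $\rho$ is not a polynomial. So we can fix such a $d=2\ell+1$ with $\rho^{(\ell)}(2)\ne0$. Let $\partial$ denote differentiation in the scalar coordinate. Gaussian integration by parts and Cauchy–Schwarz give
$$\phi_d\ge\frac{(2/D)^d}{d!}\bigl(\mathbb E\,\partial^d\tau(f(z_i))\bigr)^2 .$$
This is valid for large $D$, because the derivative is $O(1+|z|^{1-d})$. The same bound gives uniform integrability. As $D\to\infty$, $\tau(z_i)\to0$ and $|z_i|^2\to2$, so the expectation tends to $d!\,\rho^{(\ell)}(2)/\ell!\ne0$. Hence $K\ge cD^{-d}$.

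By independence of the neurons and (1),
$$\mathbb E\|h^*h/H-K\|^2\le CD/H.$$
For $H\ge D^{2d+2}$, Chebyshev's inequality allows $\lambda=cD^{-d}/2$ with probability at least $1-C/D$. Lemma 5 now applies.

(c) The rows $h_\nu$ are independent and bounded. Their entries lie in the subalgebra generated by $e_1,\dots,e_k$, whose dimension does not depend on $n$. By the law of large numbers, it is enough to show that $\mathbb E\,h_\nu^*h_\nu$ is positive definite.

A null vector $(c_i)$ would satisfy $\sum_if(wx_i+\theta)c_i=0$ for all real $w$ and all vectors $\theta$. Choose a unit vector $u$ for which the $\langle u,x_i\rangle$ are distinct. By (3),
$$\sum_i\frac{c_i}{1+\lambda|x_i+2u|}=0\qquad\text{for all }\lambda>0 .$$
Hence every $c_i$ is zero. ∎

With $\eta=c/H$, parts (a) and (c) reach error $\delta$ in $O(\log(1/\delta))$ epochs, uniformly in the algebra.

## 9 Conclusion and further work

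This paper has shown that the dimension of the algebra can decide whether Clifford BEP learns anything. For three-bit parity with one hidden layer, Theorems 1 and 2 show that the width beyond which isotropic initialization reliably succeeds is $2^{\Theta(n)}$, although eight neurons represent the solution. Encoder-decoder problems of the kind in Theorem 2(a) do not reveal this. Their inputs are linearly independent, so a network with constant gains can still solve them. Theorem 2(c) gives a remedy for a fixed set of vector inputs, which is to start the hidden layer with scalar weights and vector thresholds.

The results are asymptotic in $n$, and no claim is made about small algebras such as the quaternions. Theorem 1 assumes a linear output, batch updates, a width above a fixed constant, and exact orthogonality of the target to polynomials of low degree. It remains to find the exact exponent of the critical width, and to decide whether the noise of pattern-by-pattern updates can free a network from the trap.
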